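\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathsf E}
\newcommand{\Fk}{\mathfrak F}
\newcommand{\CC}{\mathcal C}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Convergence Proof for the Bregman Stochastic\\
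Proximal Point Algorithm with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction lets stochastic proximal point methods converge with stepsizes
that do not vanish. Traor\'e and Ochs proved this for Bregman distances, with a
sublinear bound for convex objectives and a linear one for relatively strongly
convex objectives. We give a short proof of both bounds, with the same constants.
It compares the proximal step with the explicit step taken from the same point.
The difference of the Bregman distances to the two outcomes is an affine function,
and it lies below a tangent to the linearization error of the sampled function.
This reduces the analysis to that of Bregman SGD. The comparison does not need the
proximal subproblem to be solved exactly, so the same proof covers an inexact
algorithm with a computable stopping test.
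\end{abstract}

\section{Introduction}

We are interested in the finite-sum problem
\begin{equation}\label{eq:problem}
 \operatorname*{minimize}_{x\in\mathsf H}\; F(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which the functions $f_i\colon\R^d\to\R\cup\{+\infty\}$ are convex and
$\mathsf H$ is a closed convex set with interior points. Empirical risk
minimization has this form. There $n$ is large, which favors methods that access
one $f_i$ per iteration, such as stochastic gradient descent (SGD).

\textbf{Stochastic Proximal Point Algorithm.}
The stochastic proximal point algorithm (SPPA) takes a proximal step on the sampled
function \cite{Bertsekas,AsiDuchi}. Its Bregman version (BSPPA) is analyzed by
Davis, Drusvyatskiy and MacPhee \cite{DDM}. The difficulty is that the function is
evaluated at $x_{k+1}$, a point that depends on the sample. The usual treatment has
three stages. One writes the three points inequality of the proximal step
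\cite[Lemma~2.1]{DDM}, moves the function value from $x_{k+1}$ back to $x_k$, and
absorbs the resulting cross term in the distance between $x_{k+1}$ and $x_k$.
A concise recent account in the Euclidean case is given by Schaipp, Gower and
Taylor \cite[Lemmas~3.2 and~4.3]{SGT}.

\textbf{Variance-reduced Stochastic Proximal Point Algorithms.}
Euclidean methods of this kind appear in \cite{Defazio,KhaledJin}. Unified analyses
are given in \cite{TASV,RSD}, following the one for SGD in \cite{GHR}. With Bregman
distances, Dragomir, Even and Hendrikx \cite{DEH} treat variance-reduced SGD, and
Traor\'e and Ochs \cite{TO} treat a generic variance-reduced BSPPA. The main results
of \cite{TO} are its Theorems~4.6 and~4.7. Most of their proof is a one-step
estimate \cite[Proposition~B.1]{TO}, obtained through the three stages above and
derived a second time for SGD \cite[Proposition~B.3]{TO}. We know of no later proof
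of these theorems.

\textbf{Contributions.}
We prove the two theorems by a reduction to the explicit method. Let $x_{k+1}$ be
the proximal iterate and let $z_{k+1}$ be the explicit iterate computed from
$g_k\in\partial f_{i_k}(x_k)$. Then, for every $u\in\dom h$,
\begin{equation}\label{eq:intro}
 D_h(u,x_{k+1})-D_h(u,z_{k+1})
 \le\alpha_k\bigl[f_{i_k}(u)-f_{i_k}(x_k)-\ip{g_k,u-x_k}\bigr].
\end{equation}
Indeed, the left side is affine in $u$ and the right side is convex. At $u=x_{k+1}$
they have a common slope, the left side is nonpositive, and the right side is
nonnegative.

Adding the standard identity for an explicit step to \eqref{eq:intro} gives the
one-step estimate. The three points inequality is not used, the distance
$D_h(x_{k+1},x_k)$ never appears, and there is no cross term to absorb. SGD needs no
separate argument. The two signs can also be checked at a point other than
$x_{k+1}$. This extends the theorems to an inexact proximal step, a direction left
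for future work in \cite{TO}.

The simplification concerns the one-step estimate. The Lyapunov function and the way
rates are read from it are those of \cite{TO}, after \cite{GHR,TASV}. The point
$z_{k+1}$ also comes from \cite{TO}, where it serves to express the noise and to
absorb the cross term. Two related ideas come from online learning. Joulani,
Gy\"orgy and Szepesv\'ari \cite{JGS} regard an implicit update as a composite one, by
splitting the loss into its linearization and a remainder. Chen and Orabona
\cite{CO} compare generalized implicit updates with the linearized update through a
dual objective. Our stopping test is modeled on that of Solodov and Svaiter
\cite{SS}.

\section{Preliminaries}

\subsection{Notation}
Throughout, $\CC\subset\R^d$ is a convex set whose interior $\interior\CC$ is
nonempty, and $\N=\{0,1,\dots\}$. We write $\dom\varphi$ for the set where
$\varphi<+\infty$. The notation $g\in\partial\varphi(x)$ means that
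$\varphi(u)\ge\varphi(x)+\ip{g,u-x}$ for all $u$. If $\varphi$ is differentiable at
$y$, we put
\[
 D_\varphi(x,y):=\varphi(x)-\varphi(y)-\ip{\nabla\varphi(y),x-y}.
\]
Relations between random variables hold almost surely.

\subsection{Bregman distance}
The kernel $h\colon\R^d\to\R\cup\{+\infty\}$ is convex with $\dom h=\CC$, and it is
differentiable and strictly convex on $\interior\CC$. Its Bregman distance $D_h$ is
nonnegative on $\CC\times\interior\CC$.

For $p,q\in\interior\CC$, the term $h(u)$ cancels in $D_h(u,p)-D_h(u,q)$. This
difference is therefore affine in $u$, with slope $\nabla h(q)-\nabla h(p)$: for all
$u,y\in\CC$,
\begin{equation}\label{eq:affine}
 D_h(u,p)-D_h(u,q)=D_h(y,p)-D_h(y,q)+\ip{\nabla h(q)-\nabla h(p),u-y}.
\end{equation}
This fact is classical; the case $y=q$ is the identity of Chen and Teboulle
\cite{CT}. The linear rate involves one constant attached to the kernel.

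\begin{definition}[Symmetry coefficient \cite{BBT}]
We set
\[
 \gamma_h:=\inf\Bigl\{\frac{D_h(x,y)}{D_h(y,x)}:
 x,y\in\interior\CC,\ x\ne y\Bigr\}\in[0,1].
\]
\end{definition}

\section{Problem setting}

In Problem~\eqref{eq:problem}, let $\mathsf H$ be the closure of $\CC$, and let each
$f_i$ be proper, convex and lower semicontinuous. The $f_i$ may be nonsmooth.

\begin{assumptions}\leavevmode
\begin{enumerate}[label=\textup{(A.\roman*)},leftmargin=*]
\item\label{a1} $F$ is finite on $\CC$, and \eqref{eq:problem} has a solution
$x_*\in\CC$.
\item\label{a2} For some $\mu>0$, we have $D_F(x,y)\ge\mu D_h(x,y)$ whenever
$x,y\in\interior\CC$ and $F$ is differentiable at $y$.
\item\label{a3} $x_*\in\interior\CC$ and $\nabla F(x_*)=0$.
\end{enumerate}
\end{assumptions}

Assumption~\ref{a1} is in force everywhere. The other two enter only in
Theorem~\ref{thm:strong}.

\section{BSPPA with generic variance reduction}

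The algorithm of \cite{TO} perturbs each proximal step by a random vector $e_k$,
whose choice determines the variance reduction technique.

\begin{algorithm}\label{alg:main}
Fix $x_0\in\interior\CC$ and stepsizes $\alpha_k>0$. Draw the indices $i_k$
independently and uniformly from $\{1,\dots,n\}$, and iterate
\[
\begin{array}{l}
\text{for }k=0,1,\dots\\
\left\lfloor\;
x_{k+1}=\displaystyle\argmin_{x\in\mathsf H}
\Bigl\{f_{i_k}(x)-\ip{e_k,x-x_k}+\frac1{\alpha_k}D_h(x,x_k)\Bigr\}.
\right.
\end{array}
\]
\end{algorithm}

The noise is measured through the explicit step associated with a random subgradient
$g_k\in\partial f_{i_k}(x_k)$,
\[
 z_{k+1}=\argmin_{x\in\mathsf H}
 \Bigl\{\ip{g_k-e_k,x-x_k}+\frac1{\alpha_k}D_h(x,x_k)\Bigr\}.
\]
As in \cite{TO}, each of these subproblems is supposed to have a unique solution,
lying in $\interior\CC$. Both $f_{i_k}$ and $h$ are finite near such a point, so the
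subdifferential of the sum is the sum of the subdifferentials
\cite[Theorem~23.8]{Rock}. The optimality conditions are thus
\begin{align}
 \nabla h(x_{k+1})&=\nabla h(x_k)-\alpha_k(g_k'-e_k)
 \quad\text{for some }g_k'\in\partial f_{i_k}(x_{k+1}),\label{eq:implicit}\\
 \nabla h(z_{k+1})&=\nabla h(x_k)-\alpha_k(g_k-e_k).\label{eq:explicit}
\end{align}

\begin{assumptions}\label{ass:variance}
We are given a filtration $(\Fk_k)_{k\in\N}$, numbers $A_k,B_k,C_k\ge0$ and
$\rho\in[0,1]$, and real random variables $\sigma_k$ and $N_k$. For each $k\in\N$,
the variables $x_k$, $\sigma_k^2$, $N_k$ are $\Fk_k$-measurable, the index $i_k$ is
independent of $\Fk_k$, and
\begin{enumerate}[label=\textup{(B.\roman*)},leftmargin=*]
\item\label{b1} $\EE[e_k\mid\Fk_k]=0$;
\item\label{b2} $\EE[D_h(x_k,z_{k+1})\mid\Fk_k]\le
\alpha_k^2\bigl(A_k(F(x_k)-F(x_*))+B_k\sigma_k^2+N_k\bigr)$;
\item\label{b3} $\EE[\sigma_{k+1}^2]\le(1-\rho)\EE[\sigma_k^2]
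+C_k\EE[F(x_k)-F(x_*)]$.
\end{enumerate}
\end{assumptions}

These conditions are contained in \cite[Assumptions~4.5]{TO}. As is implicit there,
$e_k$, $\sigma_k^2$ and $N_k$ are taken to be integrable.

\subsection{Convergence Analysis}\label{sec:analysis}

Both theorems involve a sequence of numbers $M_k>0$ such that
\begin{equation}\label{eq:steps}
 \alpha_{k+1}\ge\alpha_k,\qquad M_{k+1}\le M_k,\qquad
 \theta_k:=1-\alpha_k(A_k+M_kC_k)>0\qquad(k\in\N),
\end{equation}
together with the Lyapunov function
\[
 V_k:=\EE\Bigl[\frac1{\alpha_k^2}D_h(x_*,x_k)+M_k\sigma_k^2\Bigr].
\]
They correspond to \cite[Theorems~4.6 and~4.7]{TO} and are proved in
Appendix~\ref{app:proofs}.

\begin{theorem}[Convex case]\label{thm:convex}
Let $(x_k)_{k\in\N}$ be the iterates of Algorithm~\ref{alg:main}. Let
Assumptions~\ref{ass:variance} and \eqref{eq:steps} hold, with $\rho>0$ and
$M_k\ge B_k/\rho$ for all $k$. Then, for every $k\ge1$,
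\[
 \EE[F(\bar x_k)-F(x_*)]\le
 \frac{V_0+\sum_{t=0}^{k-1}\EE[N_t]}{\sum_{t=0}^{k-1}\theta_t/\alpha_t},
 \qquad\text{where}\quad
 \bar x_k:=\frac{\sum_{t=0}^{k-1}(\theta_t/\alpha_t)\,x_t}
 {\sum_{t=0}^{k-1}\theta_t/\alpha_t}.
\]
\end{theorem}

\begin{theorem}[Relatively strongly convex case]\label{thm:strong}
In the setting of Theorem~\ref{thm:convex}, assume moreover \ref{a2}, \ref{a3} and
$M_k>B_k/\rho$ for all $k$. Then, for every $k\in\N$,
\[
 V_{k+1}\le q_kV_k+\EE[N_k],\qquad\text{where}\quad
 q_k:=\max\Bigl\{1-\alpha_k\gamma_h\mu\theta_k,\ 1+\frac{B_k}{M_k}-\rho\Bigr\}.
\]
The factor $q_k$ belongs to $[0,1]$. It is less than $1$ exactly when $\gamma_h>0$,
and it is positive if $\rho<1$ or $B_k>0$.
\end{theorem}

With constant parameters and $N_k\le0$, the first bound is $\mathcal O(1/k)$, and
the second is a linear rate provided $\gamma_h>0$.

\begin{remark}[The range of $q_k$]
The statement in \cite{TO} has $0<q_k<1$ without the provisos above, but both
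endpoints can occur. Take $n=d=1$, $f_1=h$, $x_0=x_*$ and $e_k=\sigma_k=N_k=0$. All
hypotheses hold with $\mu=\rho=M_k=1$, $B_k=C_k=0$, $A_k=1/4$ and $\alpha_k=2$, and
then $q_k=1-\gamma_h$. For $h(x)=x^2/2$ this equals $0$. For $h(x)=x\log x-x$ it
equals $1$, since $D_h(t,1)\to1$ and $D_h(1,t)\to+\infty$ as $t\downarrow0$. Both
kernels meet all the requirements of \cite{TO}. The inequality for $V_k$ is
unaffected.
\end{remark}

\begin{remark}[Relation to the analysis of SGD]
For differentiable $f_i$, the right side of \eqref{eq:intro} at $u=x_*$ has
conditional mean $\alpha_kD_F(x_*,x_k)$. Under \ref{a3}, the descent identity of
Bregman SGD \cite[Equation~(10)]{DEH} has two negative terms,
$-\alpha_kD_F(x_*,x_k)$ and $-\alpha_kD_F(x_k,x_*)$. Passing to the proximal step
thus costs at most the first of them, and the two theorems use only the second.
\end{remark}

\section{Instantiation of specific algorithms}\label{sec:instances}

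For corrections $e_k$ of SAGA and loopless SVRG type, Assumptions~\ref{ass:variance}
are the subject of \cite[Section~5]{TO}, which we do not revisit. Here we keep $e_k$
generic and vary the way the step is computed.

\subsection{Inexact BSPPA}

In the next algorithm the subgradient is taken at a trial point $y_k$, typically an
approximate solution of the proximal subproblem.

\begin{algorithm}\label{alg:inexact}
With $x_0$, $\alpha_k$, $i_k$, $e_k$ and $z_{k+1}$ as before, choose at iteration $k$
a point $y_k\in\CC$, a subgradient $g_k'\in\partial f_{i_k}(y_k)$ and a point
$x_{k+1}\in\interior\CC$ such that
\begin{equation}\label{eq:test}
 \nabla h(x_{k+1})=\nabla h(x_k)-\alpha_k(g_k'-e_k)
 \quad\text{and}\quad D_h(y_k,x_{k+1})\le D_h(y_k,z_{k+1}).
\end{equation}
\end{algorithm}

The exact step is the case $y_k=x_{k+1}$. The inequality in \eqref{eq:test} is a
relative error test like that of \cite{SS}, with $z_{k+1}$ replacing $x_k$ as the
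reference point.

\begin{corollary}\label{cor:inexact}
Theorems~\ref{thm:convex} and~\ref{thm:strong} remain true, with the same constants,
when Algorithm~\ref{alg:main} is replaced by Algorithm~\ref{alg:inexact}.
\end{corollary}

\begin{remark}[Finite termination]
Suppose $f_{i_k}$ is differentiable on $\interior\CC$, and let $p\in\interior\CC$ be
the exact proximal point. If $p=z_{k+1}$, then $y_k=z_{k+1}$ passes the test.
Otherwise every $y_k$ close enough to $p$ passes it. To see this, recall that
differentiable convex functions have continuous gradients. As $\nabla h$ is also
injective, it maps $\interior\CC$ homeomorphically onto an open set, by invariance of
domain. Hence $x_{k+1}$ is defined for $y_k$ near $p$, and it tends to $p$ as
$y_k\to p$. The two sides of the test then tend to $0$ and $D_h(p,z_{k+1})>0$. A
convergent inner solver started at $z_{k+1}$ therefore stops after finitely many
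steps.
\end{remark}

\subsection{Bregman SGD}

Taking $y_k=x_k$ and $g_k'=g_k$ gives $x_{k+1}=z_{k+1}$, and the test holds with
equality. So Corollary~\ref{cor:inexact} contains the versions of the two theorems
for variance-reduced Bregman SGD, also due to \cite{TO}. In particular, these bounds
do not distinguish proximal steps from explicit ones.

\section{Conclusion}

A Bregman proximal step ends no farther from any point than the explicit step does,
up to the stepsize times the linearization error at that point. This comparison
yields the generic rates of \cite{TO} for exact, inexact and explicit steps at once.
It leaves open when the symmetry coefficient can be removed from the linear rate of
the proximal method, as it can for Bregman SAGA \cite{DEH}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Fundamental results}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $f\colon\R^d\to\R\cup\{+\infty\}$ be convex and finite on $\CC$. Let $\alpha>0$,
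$x,y\in\CC$, $g\in\partial f(x)$ and $g'\in\partial f(y)$. Suppose that
$p,z\in\interior\CC$ satisfy $\nabla h(z)-\nabla h(p)=\alpha(g'-g)$ and
$D_h(y,p)\le D_h(y,z)$; the latter is automatic if $y=p$. Then, for all $u\in\CC$,
\[
 D_h(u,p)-D_h(u,z)\le r(u):=\alpha\bigl[f(u)-f(x)-\ip{g,u-x}\bigr].
\]
\end{lemma}

\begin{proof}
We have $r\ge0$ because $g\in\partial f(x)$, and $\alpha(g'-g)\in\partial r(y)$
because $g'\in\partial f(y)$. Hence, by \eqref{eq:affine},
\[
 D_h(u,p)-D_h(u,z)\le\alpha\ip{g'-g,u-y}\le r(u)-r(y)\le r(u).\qedhere
\]
\end{proof}

From now on, write $d_k:=D_h(x_*,x_k)\ge0$ and $\Delta_k:=F(x_k)-F(x_*)\ge0$.

\begin{proposition}\label{prop:descent}
Under Assumptions~\ref{ass:variance} and \eqref{eq:steps}, the iterates of
Algorithm~\ref{alg:main} satisfy, for all $k\in\N$,
\begin{equation}\label{eq:descent}
 V_{k+1}\le V_k-\frac{\theta_k}{\alpha_k}\EE[\Delta_k]
 -(\rho M_k-B_k)\EE[\sigma_k^2]+\EE[N_k].
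\end{equation}
\end{proposition}

\begin{proof}
Subtracting \eqref{eq:implicit} from \eqref{eq:explicit} shows that
Lemma~\ref{lem:comparison} applies to $f_{i_k}$ with $x=x_k$, $y=p=x_{k+1}$ and
$z=z_{k+1}$. Therefore
\begin{align}
 d_{k+1}&\le D_h(x_*,z_{k+1})
 +\alpha_k\bigl[f_{i_k}(x_*)-f_{i_k}(x_k)-\ip{g_k,x_*-x_k}\bigr]\notag\\
 &=d_k+D_h(x_k,z_{k+1})
 +\alpha_k\bigl[f_{i_k}(x_*)-f_{i_k}(x_k)-\ip{e_k,x_*-x_k}\bigr],
 \label{eq:onestep}
\end{align}
since $D_h(x_*,z_{k+1})-d_k=D_h(x_k,z_{k+1})+\alpha_k\ip{g_k-e_k,x_*-x_k}$ by
\eqref{eq:affine} and \eqref{eq:explicit}. Given $\Fk_k$, the last bracket has mean
$-\Delta_k$, by \ref{b1} and the independence of $i_k$. So \ref{b2} gives
\[
 \frac{\EE[d_{k+1}\mid\Fk_k]}{\alpha_k^2}
 +\Bigl(\frac1{\alpha_k}-A_k\Bigr)\Delta_k
 \le\frac{d_k}{\alpha_k^2}+B_k\sigma_k^2+N_k.
\]
As $1/\alpha_k>A_k$ and $d_0$ is constant, this shows by induction that all $d_k$
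and $\Delta_k$ are integrable. Take expectations and add $M_k$ times \ref{b3}. This
bounds $\EE[d_{k+1}]/\alpha_k^2+M_k\EE[\sigma_{k+1}^2]$ by the right side of
\eqref{eq:descent}, and by \eqref{eq:steps} that quantity is at least $V_{k+1}$.
\end{proof}

\begin{remark}
The one-step estimate of \cite{TO} also allows each $f_i$ to be $\beta$-relatively
strongly convex, which the two theorems do not require. Our argument covers this at
no extra cost. The subgradient inequality for $r$ at $y=p$ gains the term
$\alpha\beta D_h(u,p)$, so the left side of \eqref{eq:onestep} becomes
$(1+\alpha_k\beta)d_{k+1}$.
\end{remark}

\subsection{Proofs of Section~\ref{sec:analysis}}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Since $\rho M_t\ge B_t$ and $V_k\ge0$, summing \eqref{eq:descent} gives
\[
 \sum_{t=0}^{k-1}\frac{\theta_t}{\alpha_t}\EE[\Delta_t]
 \le V_0+\sum_{t=0}^{k-1}\EE[N_t].
\]
Divide by $\sum_{t=0}^{k-1}\theta_t/\alpha_t$ and use the convexity of $F$.
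\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
By \ref{a3}, \ref{a2} and the definition of $\gamma_h$, we have
$\Delta_k=D_F(x_k,x_*)\ge\mu D_h(x_k,x_*)\ge\gamma_h\mu\,d_k$. Inserting this in
\eqref{eq:descent} gives
\[
 V_{k+1}-\EE[N_k]\le(1-\alpha_k\gamma_h\mu\theta_k)\frac{\EE[d_k]}{\alpha_k^2}
 +\Bigl(1+\frac{B_k}{M_k}-\rho\Bigr)M_k\EE[\sigma_k^2]\le q_kV_k.
\]
The first coefficient is at most $1$, with equality exactly when $\gamma_h=0$. The
second lies in $[0,1)$ and vanishes only when $\rho=1$ and $B_k=0$. The claims on
$q_k$ follow.
\end{proof}

\subsection{Proofs of Section~\ref{sec:instances}}

\begin{proof}[Proof of Corollary~\ref{cor:inexact}]
The rule defining $x_{k+1}$ was used only to apply Lemma~\ref{lem:comparison}. By
\eqref{eq:explicit} and \eqref{eq:test}, the lemma still applies, now with $y=y_k$
and $p=x_{k+1}$.
\end{proof}

\end{document}
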